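# Timely Persuasion with General Markov Sources: How Much Does Competition Help the Receiver?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender can bias a remote estimate through the timing of truthful reports, and for a binary source an opposing sender can counteract it. We determine what such competition achieves for any irreducible $n$-state continuous-time Markov chain. The senders choose state-dependent Poisson rates under budgets with total $R$. Their stakes depend only on the estimate of a zero-order-hold receiver, which may ignore them. A single strategic sender keeps the receiver's loss bounded away from zero, and receiver-optimal reporting achieves order $1/R$. With two opposing senders, the loss is asymptotically $\Gamma R^{-2^{-D}}$. Here $\Gamma$ is explicit, and $D$ is the largest graph distance from the states whose entry changes the stakes on average. For all but at most $n-2$ budget divisions, this law holds at every $O(R^{-2})$-equilibrium of the simultaneous game, and such equilibria exist. It also holds at the exact Stackelberg equilibrium, which is unique for large $R$, if the sender favored by the default estimate leads and either the stakes are two-valued or $D=0$. A nonasymptotic bound shows that competition can need a budget doubly exponential in $n$ where a linear budget suffices. For any number of senders with arbitrary nonconstant stakes and a receiver that always follows, pure equilibria with loss $O(1/R)$ exist if and only if every state is good news for some sender. Their normalized rates converge to the prices of a linear Fisher market.

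## I. Introduction

A monitor that holds the last status update is accurate only if updates arrive often in every state of the source. The age-of-information literature [1] usually assumes that the sender wants this accuracy. Gundogan and Bastopcu [2] showed that a sender with a stake in the estimate of a binary source can time its reports so that the receiver gains nothing from them. They then showed in [3] that an opposing sender can restore a gain. In their example, a suitable budget division even reproduces receiver-optimal reporting.

With two states, however, each state has a sender that wants to announce it. A queue, a price, or a battery level can move through many states without helping either side. Two questions follow. Does competition still make the estimate accurate as the budget grows? If so, how does its accuracy compare with receiver-optimal reporting?

We study these questions in the model of [3], with a general finite-state source, general stakes in the estimate, and a general loss. Call a state *good news* for a sender if transitions into it raise that sender's stake on average. The *depth* $d_j$ of state $j$ is the least number of transitions leading to it from a state that is good news for someone, and $D=\max_j d_j$. A binary source always has $D=0$.

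In remote estimation, the closest works optimize Poisson sampling rates for finite-state chains on behalf of the monitor [4], [5]. Strategic rates have been studied for binary sources, in [2], [3] and over gossip networks [6]. For two-valued stakes, time reversal turns our sender payoff into a weighted vote share in a voter model with two controllers [7]. Concavity of the vote share is known in that literature, and we prove the version that we need.

Our senders commit to their policies, as in Bayesian persuasion [8] and its dynamic versions [9]. Velicheti *et al.* [10] establish a receiver benefit from competition in a Gaussian model. With rich sets of experiments, zero-sum competition typically reveals the state fully [11], [12]. The argument in [12] starts from each sender's ability to secure the full-revelation payoff, and our proof uses a finite-budget version of this idea. Those results concern unconstrained experiments, so they give no rate of approach to full revelation.

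The depth answers both questions. With two opposing senders, and under the conditions of Theorem 3, state $j$ is reported at a rate of order $R^{2^{-d_j}}$. Successive layers of states thus receive rates of order
$$R,\quad R^{1/2},\quad R^{1/4},\quad R^{1/8},\ \dots$$
The loss vanishes, but only as $R^{-2^{-D}}$. Theorems 1 and 2 give lower bounds valid at every budget, for pure Nash equilibria in which the receiver gains and for Stackelberg play with two-valued stakes. Theorem 4 determines when a budget division is asymptotically receiver-optimal. Theorem 5 treats many senders with stakes that need not be opposed, for a receiver that always follows.

All results concern stationary Poisson policies and the estimators of [3], which draw no inference from silence. Theorem 3 excludes finitely many budget divisions. For sequential play with general stakes, it also allows outcomes whose loss does not vanish. Section V shows that both exceptions occur.

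## II. System Model and Problem Formulation

The source $x(t)$ is an irreducible continuous-time Markov chain on $n\ge2$ states, with generator $Q$ and stationary distribution $\pi$. We write $i\to j$ if $i\ne j$ and $Q_{ij}>0$, and set
$$q_j:=-Q_{jj},\qquad \Lambda:=\max_j\max\Big\{q_j,\sum_{i\ne j}Q_{ij}\Big\}.$$

There are $m$ senders. While the source is in state $j$, sender $k$ reports it truthfully at Poisson rate $a^k_j$, where
$$a^k\in\mathcal B_k:=\Big\{a\in\mathbb R^n_{\ge0}:\sum_j a_j\le R_k\Big\},\qquad R_k=\gamma_kR .$$
The shares $\gamma_k>0$ sum to one, and $\gamma$ is the *budget division*. Reports are conditionally independent given the source, so the aggregate rates are $r=\sum_k a^k$. Sender $k$ earns $u^k_i$ per unit time while the estimate is $i$. Its *stake* $u^k$ is any nonconstant vector.

The receiver loses $\ell_{ij}$ per unit time when it estimates $i$ and the state is $j$, where $\ell_{jj}=0$ and $\ell_{ij}>0$ for $i\neq j$. After seeing the policies, it selects one of two estimators. The zero-order-hold (ZOH) estimator displays the last report. The default estimator always displays a fixed minimizer $i_0$ of $\sum_j\pi_j\ell_{ij}$ and has loss $L_0>0$. If $r=0$, the estimate is $i_0$. Up to an additive constant, the receiver of [3] is the case $\ell_{10}=q$, $\ell_{01}=1-q$.

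Throughout, $c$ and $C$ are positive constants that depend neither on $R$ nor on the policies. We write $a(S)=\sum_{j\in S}a_j$ and $\min r=\min_j r_j$. Asymptotics in $R$ keep $Q$, $\ell$, $\gamma$, and the stakes fixed.

### A. Average Utilities and the Participation Constraint

For $r\ne0$, let
$$t_j:=r_j+q_j,\qquad M:=\operatorname{diag}(r)-Q,\qquad G:=M^{-1},\qquad g:=G\mathbf 1 .$$
The entry $(e^{-sM})_{ij}$ is the probability of moving from $i$ to $j$ in time $s$ with no report. Hence $G=\int_0^\infty e^{-sM}ds$ has positive entries, which are nonincreasing in $r$, and $g_j$ is the expected wait for a report from state $j$. The identities $Mg=\mathbf 1$ and $Gr=\mathbf 1$ give
$$t_jg_j=1+\sum_{l\ne j}Q_{jl}g_l,\qquad \frac1{t_j}\le g_j\le\frac1{\min r}.\tag{1}$$

Integrating over the time of the last report shows that, under ZOH, the stationary probability of estimate $i$ and state $j$ is $p_{ij}=\pi_ir_iG_{ij}$. The long-run loss, sender payoffs, and mean age of the last report are
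$$L(r)=\sum_{i,j}p_{ij}\ell_{ij},\qquad J_k(r)=\sum_i\pi_ir_ig_iu^k_i,\qquad \operatorname{Age}(r)=\sum_j\pi_jg_j .$$
The last formula holds because the age exceeds $s$ with probability $\pi^{\top}e^{-sM}\mathbf 1$.

As in [3], the receiver follows the reports if $r\ne0$ and the participation constraint (PC) $L(r)\le L_0$ holds. Its realized loss is $\bar L(r)=\min\{L(r),L_0\}$, with $\bar L(0)=L_0$.

**Lemma 1.** Both $L(r)$ and $\bar L(r)$ lie between $c/(1+\min r)$ and $C/(1+\min r)$. As $\min r\to\infty$,
$$L(r)=\sum_j\frac{e_j+o(1)}{r_j},\qquad e_j:=\sum_{i\ne j}\pi_iQ_{ij}\ell_{ij}>0 .$$

*Proof.* For $i\ne j$, the identity $GM=I$ gives $t_jp_{ij}=\sum_{l\ne j}p_{il}Q_{lj}$. Since $p_{il}\le\pi_l$,
$$p_{ii}Q_{ij}\le t_jp_{ij}\le\pi_jq_j.\tag{2}$$
This proves the upper bound. For the lower bound, let $j$ minimize $r_j$ and choose $i\to j$. If $p_{ii}<\pi_i/2$, the error probability exceeds $\pi_i/2$. Otherwise, $p_{ij}\ge\pi_iQ_{ij}/(2t_j)$. Finally, as $\min r\to\infty$, the off-diagonal entries of $p$ vanish by (2). Hence $p_{ii}\to\pi_i$ and $t_jp_{ij}\to\pi_iQ_{ij}$. ∎

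Define the *news* of state $j$ for sender $k$ by
$$\phi^k_j:=\sum_{i\ne j}\pi_iQ_{ij}(u^k_j-u^k_i)=-\sum_i\pi_iu^k_iQ_{ij}.$$
The entries of $\phi^k$ sum to zero. By irreducibility, only a constant stake has zero news everywhere, so $\phi^k$ has entries of both signs. The depth $d_j$ is the length of a shortest directed path to $j$ from the set $\{i:\phi^k_i>0\text{ for some }k\}$, and $D:=\max_jd_j$. In particular, $i\to j$ implies $d_j\le d_i+1$.

Let $\bar u^k=\sum_i\pi_iu_i^k$. Substituting $r_ig_i=1+(Qg)_i$ into $J_k$ gives
$$J_k(r)=\bar u^k-\sum_j\phi^k_jg_j.\tag{3}$$
Let $v^k:=G^\top\phi^k$ and $\theta^k_j:=v^k_jg_j$. Then
$$t_jv^k_j=\phi^k_j+\sum_{i\ne j}v^k_iQ_{ij},\qquad v^k_j=\sum_ip_{ij}(u^k_j-u^k_i),\tag{4}$$
where the second identity follows from $-QG=I-\operatorname{diag}(r)G$. Using primes for quantities at $r'=r+\delta\ne0$, the identity $G-G'=G\operatorname{diag}(\delta)G'$ gives
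$$J_k(r')-J_k(r)=\sum_j\theta^k_j\,\delta_j\,\frac{g'_j}{g_j}.\tag{5}$$
In particular, $\theta^k_j=\partial J_k/\partial r_j$.

### B. Game Formulation

A profile with $r\ne0$ is *critical* if, for each sender $k$, there is $\alpha_k\ge0$ such that
$$\theta^k_j\le\alpha_k\ \text{ for all } j,\quad\text{with equality if }a^k_j>0,\tag{6}$$
and sender $k$ exhausts its budget if $\alpha_k>0$. These are the first-order conditions for maximizing $J_k$ over $\mathcal B_k$. Every pure Nash equilibrium with a slack PC is critical.

By *opposing senders* we mean $m=2$ with $u^1+u^2$ constant. We then write $a,b$ for the two policies and $u,\bar u,\phi,v,\theta,J$ for the quantities of sender 1. Its realized payoff $U(a,b)$ is $J(a+b)$ if the receiver follows and $u_{i_0}$ otherwise. Sender 2 minimizes $U$. It is *favored by the default* if $u_{i_0}<\bar u$.

**Definition 1.** A *simultaneous $\varepsilon$-equilibrium* is a pair of independent, possibly random, policies from which neither sender can gain more than $\varepsilon$ in expectation by deviating. A pure pair $(a,b)$ is a *Stackelberg $\varepsilon$-equilibrium led by sender 2* if
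$$U(a,b)\ge\sup_{a'}U(a',b)-\varepsilon,\qquad \sup_{a'}U(a',b)\le\inf_{b'}\sup_{a'}U(a',b')+\varepsilon .$$
The other commitment order is defined symmetrically. An equilibrium is *exact* if $\varepsilon=0$.

Random policies are drawn once, before the receiver responds. The outcomes studied in [3] are the exact Stackelberg equilibria led by sender 2.

## III. Equilibrium Characterization

We first bound the freshness of deep states at every budget. We then construct rates that attain the resulting exponent and show that equilibrium play concentrates near them.

### A. A Bound for Every Budget

**Theorem 1.** For any number of senders, any stakes, and any budgets, every critical profile satisfies $\bar L(r)\ge c(1+R)^{-2^{-D}}$. If no stake is constant on the set of reported states $\{j:r_j>0\}$, then also
$$\operatorname{Age}(r)\ \ge\ \frac1\Lambda\sum_j\pi_j\Big(1+\frac R\Lambda\Big)^{-2^{-d_j}}.\tag{7}$$

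*Proof.* If some stake is constant on the reported states, then $\min r=0$ and Lemma 1 gives the loss bound. Suppose that no stake is. At a reported state maximizing $u^k$ among reported states, (4) gives $v_j^k>0$. Hence $\alpha_k>0$ for every $k$.

Put $z_j=1/g_j$, so that $z_j\le t_j\le R+\Lambda$. Let $d_j\ge1$. If $r_j=0$, then $z_j\le\Lambda$. Otherwise, some sender $k$ reports $j$, and $\phi^k_j\le0$. By (6), $v^k_j=\alpha_kz_j$ and $v^k_i\le\alpha_kz_i$ for all $i$. The first identity in (4) therefore gives
$$z_j^2\le t_jz_j\le\sum_{i\ne j}z_iQ_{ij}\le\Lambda\max_{i\to j}z_i .$$
Let $Z_d$ be the larger of $1$ and $\max\{z_j/\Lambda:d_j\ge d\}$. We have shown that $Z_0\le1+R/\Lambda$ and $Z_d\le\sqrt{Z_{d-1}}$. Thus $z_j\le\Lambda(1+R/\Lambda)^{2^{-d_j}}$, which proves (7). By (1), $\min r\le z_j$ for every $j$. Taking $d_j=D$ and applying Lemma 1 proves the loss bound. ∎

A sender reports a state of positive depth only to recover good news that went unreported in an earlier state. Fast reporting in the earlier state leaves little to recover, and the rate falls to a square root at each step.

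The next theorem carries this bound over to the game of [3], in which each sender wants the estimate on its own side of a partition.

**Theorem 2.** Consider opposing senders with $u=\mathbf 1_A$, for a nonempty set $A$ with $i_0\notin A$, and any positive budgets.

1. The function $J(a+b)$ has a strict saddle point $(a^\circ,b^\circ)$. It is the only critical profile in which $a$ is supported on $A$, $b$ is supported on $A^c$, and both budgets are exhausted.
2. Every exact Stackelberg equilibrium led by sender 2 either has $\bar L=L_0$, or equals $(a^\circ,b^\circ)$ and satisfies (7).

*Proof.* *Part 1.* By (4), $\theta\ge0$ on $A$ and $\theta\le0$ on $A^c$. Each inequality is strict when a state on the other side is reported.

Suppose that $r(A^c)>0$, and let $\delta\ne0$ be supported on $A$. By (3), the second derivative of $J$ along $\delta$ is $-2v^\top\operatorname{diag}(\delta)G\operatorname{diag}(\delta)g$. Define $\xi\ne0$ by $\operatorname{diag}(g)\xi=G\operatorname{diag}(\delta)g$. Let $w_j=\sum_{i\notin A}p_{ij}>0$, which equals $v_j$ on $A$. The second derivative is then $-2\xi^\top T\xi$, where $T=\operatorname{diag}(w)M\operatorname{diag}(g)$.

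The matrix $T$ has nonpositive off-diagonal entries, row sums $w_j$, and column sums $g_j\pi_jr_j\mathbf 1_{\{j\notin A\}}\ge0$. Therefore
$$\xi^\top T\xi\ \ge\ \frac12\sum_jw_j\xi_j^2+\frac12\sum_{i\ne j}|T_{ij}|(\xi_i-\xi_j)^2>0 .$$
So $J$ is strictly concave in the rates on $A$. Symmetrically, it is strictly convex in the rates on $A^c$ when $r(A)>0$.

The minimax theorem now gives a strict saddle point among full-budget policies supported on $A$ and on $A^c$, respectively. Among these policies, it is characterized by (6). By the signs of $\theta$, it remains a strict saddle point against all policies.

*Part 2.* Let $J^\circ=J(a^\circ+b^\circ)<1$, and let $(a,b)$ be an equilibrium with $\bar L<L_0$. The default pays sender 1 zero, so $U\le J$. The leader could have chosen $b^\circ$, so $J(a+b)\le J^\circ$. In particular, $r(A^c)>0$, and hence $\theta>0$ on $A$.

Since the PC is slack, $a$ is a local maximizer of $J(\cdot+b)$. It is therefore supported on $A$, which forces $b(A^c)>0$. Concavity gives
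$$J^\circ\ge J(a+b)\ge J(a^\circ+b)\ge J^\circ .$$
Strictness yields $b=b^\circ$ and then $a=a^\circ$. Theorem 1 applies to this profile. ∎

The two alternatives generalize the silence and intervention outcomes of [3].

### B. Candidate Rates

Consider opposing senders with any stake. The states of depth zero are those with $\phi_j\ne0$. Define
$$\omega_1:=\Big(\frac1{\gamma_1}\sum_{\phi_j>0}\sqrt{\phi_j}\Big)^2,\qquad \omega_2:=\Big(\frac1{\gamma_2}\sum_{\phi_j<0}\sqrt{|\phi_j|}\Big)^2 .$$
Let $h(F)=\sqrt{\omega_1F}$ for $F\ge0$ and $h(F)=-\sqrt{\omega_2|F|}$ for $F<0$. In order of increasing depth, set
$$F_j:=\phi_j\quad(d_j=0),\qquad F_j:=\sum_{i:\,d_i=d_j-1}h(F_i)\,Q_{ij}\quad(d_j\ge1).\tag{8}$$
The division $\gamma$ is *regular* if no $F_j$ vanishes. In that case, define
$$S_1:=\{j:F_j>0\},\qquad S_2:=\{j:F_j<0\},\qquad \kappa_j:=\sqrt{|F_j|/\omega_k}\quad(j\in S_k).$$

**Lemma 2.** All but at most $n-2$ divisions are regular. Every division is regular if $D=0$ or $u$ is two-valued, and $S_1=A$ if $u=\mathbf 1_A$.

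For a regular division and all large $R$, there is a full-budget critical profile $(a^*,b^*)$ with supports $S_1$ and $S_2$. Its aggregate rates and multipliers satisfy
$$r^*_j\sim\kappa_jR^{2^{-d_j}},\qquad \alpha_k\sim\omega_kR^{-2}.$$
In particular, $\theta_j=\alpha_1$ on $S_1$ and $\theta_j=-\alpha_2$ on $S_2$.

*Proof.* Multiplying both $\omega_k$ by $s$ multiplies $F_j$ by $s^{1-2^{-d_j}}$. The signs thus depend only on $\omega_1/\omega_2$, which is strictly decreasing in $\gamma_1$. Fix $\omega_2=1$. Each $F_j$ is continuous and nondecreasing in $\omega_1$.

We show by induction on depth that each $F_j$ has at most one zero. Two zeros would make $F_j$ vanish on an interval. On some subinterval, all $F_i$ in the preceding layer have constant nonzero signs. If one with $i\to j$ is positive, $F_j$ is strictly increasing there. Otherwise, $F_j$ is negative there. Both cases are contradictions. Since at least two states have depth zero, at most $n-2$ divisions are irregular.

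If $D=0$, regularity is immediate. If $u=\mathbf 1_A$, then $\phi\ge0$ on $A$ and $\phi\le0$ on $A^c$, and a state of positive depth is entered only from its own side. Induction gives $F>0$ on $A$ and $F<0$ on $A^c$. Every two-valued stake is of this form after a positive affine change.

Now let $\gamma$ be regular. Put $\rho_j=R^{2^{-d_j}}$ and substitute
$$r_j=\rho_j\hat r_j,\qquad g_j=\hat g_j/\rho_j,\qquad v_j=R^{-2}\rho_j\hat v_j,\qquad \alpha_k=R^{-2}\hat\alpha_k .$$
Since $\phi_j=0$ unless $\rho_j=R$, equations (1) and (4) and the required conditions become
$$\begin{aligned}
(\hat r_j+q_j/\rho_j)\,\hat g_j&=1+\sum_{l\ne j}Q_{jl}\hat g_l/\rho_l,\\
(\hat r_j+q_j/\rho_j)\,\hat v_j&=\phi_j+\sum_{i\to j}\hat v_iQ_{ij}\,\rho_i/\rho_j^2,\\
\hat v_j\hat g_j&=(-1)^{k-1}\hat\alpha_k\qquad(j\in S_k),\\
\sum_{j\in S_k}\hat r_j\rho_j/R&=\gamma_k .
\end{aligned}\tag{9}$$
Every coefficient involving $R$ is a constant times a nonnegative integer power of $\tau=R^{-2^{-D}}$. For $i\to j$, the power in $\rho_i/\rho_j^2$ is zero exactly when $d_i=d_j-1$. By (8), the system at $\tau=0$ is solved by
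$$\hat r_j=\kappa_j,\qquad\hat g_j=1/\kappa_j,\qquad\hat v_j=h(F_j),\qquad\hat\alpha_k=\omega_k .$$

To check that the Jacobian is nonsingular there, use the first and third equations to eliminate $\hat g_j=1/\hat r_j$ and $\hat v_j=(-1)^{k-1}\hat\alpha_k\hat r_j$. The second equation becomes
$$(-1)^{k-1}\hat\alpha_k\hat r_j^2=\phi_j+\sum_{d_i=d_j-1}\hat v_iQ_{ij}.$$
At depth zero, a vector in the kernel of the Jacobian satisfies $2\,\mathrm d\hat r_j/\kappa_j=-\mathrm d\hat\alpha_k/\omega_k$. The budget equations then force $\mathrm d\hat\alpha_k=0$. Induction on depth gives $\mathrm d\hat r_j=0$ for all $j$. The implicit function theorem therefore yields a solution for small $\tau>0$ with the stated limits. ∎

### C. Payoffs from Deviations

For general stakes, the concavity argument of Theorem 2 is unavailable. The next lemma replaces it. It covers arbitrarily large deviations, provided that all rates stay above a constant.

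**Lemma 3.** For all $\eta,C_0>0$, there is $K=K(Q,\eta,C_0)$ with the following property. Suppose that $\min r\ge K$, $\min r'\ge K$, and $t_j\le C_0t_l^2$ whenever $j\to l$. Let $\delta=r'-r$ and $\Delta=\sum_j\delta_j^2/t'_j$. Then, for every sender $k$,
$$\Big|J_k(r')-J_k(r)-\sum_j\theta^k_j\Big(\delta_j-\frac{\delta_j^2}{t'_j}\Big)\Big|\le\eta\,\Delta\max_j|\theta^k_j| .$$

*Proof.* Take $K\ge4\Lambda$, and put $y_j=g'_j/g_j$ and $Y=\max_j|y_j-1|$. By (1),
$$y_j=\frac{t_j}{t'_j}(1+\zeta_j),\qquad \zeta_j:=\frac{\sum_{l\ne j}Q_{jl}(g'_l-g_l)}{1+\sum_{l\ne j}Q_{jl}g_l}.$$
Also by (1), $g_l,g'_l\le1/K$ and $g_l\le2/t_l$. Since $|g'_l-g_l|\le Yg_l$, we obtain
$$|\zeta_j|\le\frac\Lambda K\le\frac14,\qquad |\zeta_j|\le\frac Y4,\qquad |\zeta_j|\le2\Lambda Y\sqrt{\frac{C_0}{t_j}}.\tag{10}$$
Now $y_j-1=\zeta_j-(1+\zeta_j)\delta_j/t'_j$ and $|\delta_j|/t'_j\le\sqrt{\Delta/K}$. Hence $Y\le Y/4+\frac54\sqrt{\Delta/K}$, which gives $Y\le2\sqrt{\Delta/K}$.

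Since $\delta_jt_j/t'_j=\delta_j-\delta_j^2/t'_j$, identity (5) reduces the claim to bounding the sum of $E_j:=|\delta_j\zeta_j|\,t_j/t'_j$. If $t_j\ge2t'_j$, then $t_j\le2|\delta_j|$, and the first bound in (10) gives $E_j\le2\Lambda\Delta/K$. Otherwise, the third bound gives
$$E_j=\frac{|\delta_j|}{\sqrt{t'_j}}\cdot\sqrt{\frac{t_j}{t'_j}}\cdot\sqrt{t_j}\,|\zeta_j|\le\sqrt{2\Delta}\cdot2\Lambda\sqrt{C_0}\,Y\le6\Lambda\Delta\sqrt{\frac{C_0}K}.$$
Thus $\sum_jE_j\le\eta\Delta$ for large $K$. ∎

**Lemma 4.** Consider any number of senders with $D=0$, and fix $c_0>0$. Uniformly over $\min r\ge c_0R$,
$$R^2\theta^k_j=\phi^k_j(R/r_j)^2+O(1/R).\tag{11}$$
For large $R$, every critical profile with $\min r\ge c_0R$ is a strict Nash equilibrium for the payoffs $J_k$.

*Proof.* By (1), all entries of $G$, and hence of $g$ and $v^k$, are $O(1/R)$. Then (1) and (4) give $r_jg_j=1+O(1/R)$ and $r_jv^k_j=\phi^k_j+O(1/R)$, which proves (11). At a critical profile, it follows that $\alpha_k\ge cR^{-2}$, that $\max_j|\theta^k_j|\le C\alpha_k$, and that sender $k$ reports only states with $\phi^k_j>0$.

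Take $K$ from Lemma 3 with $C_0=1$ and $\eta=1/(2C)$. Let sender $k$ deviate by $\delta\ne0$, and suppose first that $\min r'\ge K$. For each $j$, either $\theta_j^k=\alpha_k$, or $\delta_j\ge0$ and therefore $\delta_j-\delta_j^2/t'_j\ge0$. Since $\sum_j\delta_j\le0$, Lemma 3 and (6) give
$$J_k(r')-J_k(r)\le-\alpha_k\Delta/2<0 .$$

Suppose instead that $r'_j<K$ for some $j$. Then sender $k$ had been reporting $j$, so $\phi^k_j>0$. The states $i$ with $\phi^k_i<0$ keep rates of at least $c_0R$. There is at least one such state, so $g'$ is bounded, and (1) gives $g'_i=O(1/R)$ on these states. By (3),
$$J_k(r')\le\bar u^k-\frac{\phi^k_j}{K+q_j}+O(1/R),$$
whereas $J_k(r)=\bar u^k+O(1/R)$. This deviation also loses. ∎

Return to opposing senders with a regular division, and let $J^*=J(r^*)$. We measure the distance of a policy $a\in\mathcal B_k$ from sender $k$'s candidate policy by
$$N_k(a):=R_k-a(S_k)+\sum_{j\in S_k}\frac{(a_j-r^*_j)^2}{a_j+q_j}.$$

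**Lemma 5.** There is a constant $K$ such that the PC is slack whenever $\min r\ge K$ and the following holds. For each $B>0$, there are $c,C$ such that, for large $R$ and all policies with $\min(a+b)\ge K$,
$$\begin{aligned}
N_2(b)\le B\ &\Longrightarrow\ R^2\big(U(a,b)-J^*\big)\le C-cN_1(a),\\
N_1(a)\le B\ &\Longrightarrow\ R^2\big(U(a,b)-J^*\big)\ge cN_2(b)-C.
\end{aligned}$$

*Proof.* By Lemma 2, $r^*$ satisfies the hypothesis of Lemma 3 with a fixed $C_0$, and $\alpha_1/\alpha_2$ has a positive limit. Choose $K$ so that the error in Lemma 3 is at most $\frac12\min\{\alpha_1,\alpha_2\}\Delta$. By Lemma 1, we can enlarge $K$ so that the PC is slack. By symmetry, it suffices to prove the first implication.

Let $r'=a+b$, $\delta=r'-r^*$, $X=R_1-a(S_1)$, and $\Delta_k=\sum_{j\in S_k}\delta_j^2/t'_j$. Since $b(S_1)\le B$, we have $\delta(S_1)\le B-X$. For $j\in S_2$, the Cauchy–Schwarz inequality gives
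$$\frac{\delta_j^2}{t'_j}\le a_j+\frac{(b_j-r^*_j)^2}{b_j+q_j}.$$
Summing and using $a(S_2)\le X$, we obtain $\Delta_2\le X+B$ and $\Delta_2-\delta(S_2)\le N_2(b)\le B$. Lemma 3 now yields
$$\begin{aligned}
J(r')-J^*&\le\alpha_1\big(\delta(S_1)-\Delta_1\big)+\alpha_2\big(\Delta_2-\delta(S_2)\big)+\tfrac{\alpha_1}2(\Delta_1+\Delta_2)\\
&\le-\tfrac{\alpha_1}2(X+\Delta_1)+\big(\tfrac32\alpha_1+\alpha_2\big)B .
\end{aligned}$$
For $j\in S_1$ we have $b_j\le B$, so
$$\frac{(a_j-r^*_j)^2}{a_j+q_j}\le2\Big(1+\frac B{q_j}\Big)\frac{\delta_j^2}{t'_j}+\frac{2B^2}{q_j}.$$
Hence $N_1(a)\le C(X+\Delta_1+1)$. The claim follows from $\alpha_k\sim\omega_kR^{-2}$. ∎

### D. Equilibrium Rates and Loss

We can now state the main result.

**Theorem 3.** Consider opposing senders and a regular division. Let $K$ be as in Lemma 5, fix $H\ge0$, and put $\varepsilon=HR^{-2}$. Consider the asymptotic law
$$r_j\sim\kappa_jR^{2^{-d_j}}\ \text{ for all }j,\qquad \bar L\sim\Gamma R^{-2^{-D}},\qquad \Gamma:=\sum_{j:\,d_j=D}\frac{e_j}{\kappa_j}.\tag{12}$$

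1. If $H$ is a large enough constant, then for all large $R$ some pure pair with $\min r\ge K$ is an $\varepsilon$-equilibrium of the simultaneous game and of both Stackelberg games.
2. Every sequence of simultaneous $\varepsilon$-equilibria with $R\to\infty$ satisfies (12). For random policies, the statement on rates holds in probability and the statement on the loss holds in expectation.
3. In either commitment order, every sequence of Stackelberg $\varepsilon$-equilibria with $R\to\infty$ and $\min r\ge K$ satisfies (12). Those with $\min r<K$ have loss bounded away from zero. Hence all have $\bar L\ge(\Gamma-o(1))R^{-2^{-D}}$.
4. Suppose that sender 2 leads and is favored by the default, and that $u$ is two-valued or $D=0$. Then, for large $R$, $(a^*,b^*)$ is the unique exact Stackelberg equilibrium, and it satisfies (12).

*Proof.* Construct $a^K$ from $a^*$ by putting rate $K$ on each state of $S_2$ and removing $K|S_2|$ from one depth-zero state of $S_1$. Construct $b^K$ symmetrically. For large $R$, all entries of both policies are at least $K$, and $N_1(a^K),N_2(b^K)\le nK+1$. Each policy therefore secures participation whatever the rival does. By Lemma 5, for *all* $a\in\mathcal B_1$ and $b\in\mathcal B_2$,
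$$\begin{aligned}
R^2\big(U(a,b^K)-J^*\big)&\le C-cN_1(a),\\
R^2\big(U(a^K,b)-J^*\big)&\ge cN_2(b)-C .
\end{aligned}\tag{13}$$

*Part 1.* By (13), $\sup_aU(a,b^K)-\inf_bU(a^K,b)\le2CR^{-2}$. So $(a^K,b^K)$ meets all three definitions when $H\ge2C$.

*Part 2.* At a simultaneous $\varepsilon$-equilibrium,
$$\mathbb E\,U(a^K,b)-\varepsilon\le\mathbb E\,U(a,b)\le\mathbb E\,U(a,b^K)+\varepsilon .$$
By (13), $N:=N_1(a)+N_2(b)$ has bounded expectation. For $j\in S_1$,
$$b_j\le N,\qquad (a_j-r^*_j)^2\le N(a_j+q_j).$$
Since $r^*_j\to\infty$, it follows that $r_j/r^*_j\to1$ in probability. The same holds on $S_2$. By Lemma 1, $R^{2^{-D}}\bar L\to\Gamma$ in probability.

To pass to expectations, separate the cases $a_j\ge r^*_j/2$ and $a_j<r^*_j/2$. This gives $r^*_j/(a_j+q_j)\le2+4N/r^*_j$ on $S_1$, and likewise for $b$ on $S_2$. Lemma 1 then yields
$$R^{2^{-D}}\bar L\le C+CNR^{-2^{-D}}.$$
The last term tends to zero in mean. Hence $R^{2^{-D}}\mathbb E\bar L\to\Gamma$.

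*Part 3.* By symmetry, let sender 2 lead. Definition 1 and (13) give
$$U(a^K,b)\le\sup_{a'}U(a',b^K)+\varepsilon\le J^*+O(R^{-2}),$$
so $N_2(b)=O(1)$ by (13). They also give
$$U(a,b)\ge U(a^K,b)-\varepsilon\ge J^*-O(R^{-2}).$$
If $\min r\ge K$, Lemma 5 now implies $N_1(a)=O(1)$, and (12) follows as in Part 2. If $\min r<K$, Lemma 1 gives $\bar L\ge c/(1+K)$.

*Part 4.* The pair $(a^*,b^*)$ is a strict saddle point of $J$, by Theorem 2 when $u$ is two-valued and by Lemma 4 when $D=0$. By (3), $J^*\to\bar u>u_{i_0}$. Against $b^*$, the follower therefore obtains at most $J^*$ whether or not the receiver follows, with equality only at $a^*$.

Now let $b\ne b^*$, and take $c,C$ from (13). If $N_2(b)>C/c$, then $U(a^K,b)>J^*$. Otherwise, $\min(a^*+b)\ge K$ for large $R$, so $U(a^*,b)=J(a^*+b)>J^*$. Thus $b^*$ is the leader's unique optimum. Lemmas 1 and 2 give (12). ∎

Parts 2 and 3 include all exact equilibria, but Part 1 asserts only the existence of approximate ones. Under the PC, an exact pure simultaneous equilibrium need not exist.

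The case $D=0$ covers all stakes outside $n$ hyperplanes. Natural stakes nevertheless lie on these hyperplanes. For $u=\mathbf 1_A$, the depth is the distance from the states that can be entered across the partition, whatever the values of the positive transition rates.

## IV. Receiver Benefit from Competition

We use the two benchmarks of [3]. The first is a single strategic sender with budget $R$. The second is the receiver-optimal loss
$$L^{\rm opt}(R):=\inf\Big\{\bar L(r):r\ge0,\ \sum_jr_j\le R\Big\}.$$

**Theorem 4.**

1. A single sender's optimal policies satisfy $\bar L\ge c$ at every budget.
2. $L^{\rm opt}(R)\sim\big(\sum_j\sqrt{e_j}\big)^2/R$. Hence the loss in (12) has the optimal order if and only if $D=0$.
3. For opposing senders with $D=0$, some division makes the loss in (12) asymptotically equal to $L^{\rm opt}(R)$ if and only if $e_j/|\phi_j|$ is constant on $S_1$ and constant on $S_2$. For every $Q$ and $\ell$, some stake has this property.

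*Proof.* *Part 1.* An optimal policy with $\bar L<L_0$ is critical. If it reported every state, (6) would give $v\ge0$. But (4) gives $v_j<0$ at a minimizer of $u$. Hence $\min r=0$, and Lemma 1 applies.

*Part 2.* Uniform rates achieve loss $O(1/R)$, so by Lemma 1 we may assume that $\min r\to\infty$. The Cauchy–Schwarz inequality gives $\sum_je_j/r_j\ge(\sum_j\sqrt{e_j})^2/R$, with equality for full-budget rates proportional to $\sqrt{e_j}$.

*Part 3.* When $D=0$, we have $\Gamma=W_1/\gamma_1+W_2/\gamma_2$, where
$$W_k=\Big(\sum_{j\in S_k}\sqrt{|\phi_j|}\Big)\Big(\sum_{j\in S_k}\frac{e_j}{\sqrt{|\phi_j|}}\Big)\ge\Big(\sum_{j\in S_k}\sqrt{e_j}\Big)^2 .$$
Equality holds exactly when $e_j/|\phi_j|$ is constant on $S_k$. The criterion follows from $\min_\gamma\Gamma=(\sqrt{W_1}+\sqrt{W_2})^2$.

The linear map $u\mapsto\phi$ has a one-dimensional kernel, so it maps onto the vectors with sum zero. For any partition into nonempty sets $S_1,S_2$, we can therefore choose $u$ with $\phi_j=e_j/e(S_1)$ on $S_1$ and $\phi_j=-e_j/e(S_2)$ on $S_2$. ∎

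For a binary source, $S_1$ and $S_2$ are singletons and the criterion holds automatically. This explains, for large budgets, the receiver-optimal division observed in [3]. With three or more states, it requires a nongeneric match between the stakes and the loss.

The depth also governs competition among many senders whose stakes need not be opposed. In a *linear Fisher market*, buyer $k$ has money $\gamma_k$ and value $V_{kj}\ge0$ for good $j$. Positive prices $P_j$ are equilibrium prices if the buyers can spend all their money, each only on goods maximizing $V_{kj}/P_j$, so that total spending on good $j$ is $P_j$. If every buyer values some good and every good is valued by some buyer, these prices exist and are unique [13].

**Theorem 5.** Let any number of senders with arbitrary nonconstant stakes move simultaneously, and let the receiver always use ZOH. Exact pure Nash equilibria with loss $O(1/R)$ exist for all large $R$ if and only if every state is good news for some sender. Along every sequence of such equilibria, $r/R$ converges to the equilibrium prices of the Fisher market with
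$$V_{kj}=\sqrt{\max\{\phi^k_j,0\}}.$$

*Proof.* An equilibrium either has $r=0$ or is critical. Theorem 1 therefore shows that $D=0$ is necessary.

Suppose that $D=0$. Let $C_1=n^2\max_{k,j}|\phi^k_j|/\gamma_k^2$, and choose $c_0>0$ so that $\phi^k_j/c_0^2>C_1$ whenever $\phi^k_j>0$. For a full-budget profile, set $\tilde r_j=\max\{r_j,c_0R\}$. Map the profile to the set of full-budget profiles in which each sender $k$ reports only states maximizing $\theta^k_j(\tilde r)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem.

At the fixed point, sender $k$ puts at least $\gamma_kR/n$ on some state. By (11), $R^2\max_j\theta^k_j(\tilde r)\le C_1+o(1)$. If $r_j<c_0R$, a sender with $\phi^k_j>0$ would have $R^2\theta^k_j(\tilde r)=\phi^k_j/c_0^2+o(1)$, a contradiction for large $R$. Thus $\tilde r=r$, and the profile is critical. It is an equilibrium by Lemma 4 and has loss $O(1/R)$ by Lemma 1.

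Finally, take any sequence of equilibria with loss $O(1/R)$. Lemma 1 gives $\min r\ge cR$, so (11) applies and all budgets are exhausted. Consider a subsequence on which every $a^k/R$ converges, and let $P=\lim r/R$. By (6) and (11), sender $k$ spends in the limit only on states maximizing $\phi^k_j/P_j^2$. This maximum is positive, so these states also maximize $V_{kj}/P_j$. Hence $P$ is the unique equilibrium price vector, and the whole sequence converges to it. ∎

## V. Examples

In each example, the source moves on a path at rate one to each neighbor, and $\ell_{ij}=1$ for $i\ne j$. Then $\pi$ is uniform, $\Lambda=2$, and any state can serve as the default.

**A queue with a threshold.** Let the path have $n=2\nu$ levels. Sender 1 is paid when the estimate is in the upper half, the default is in the lower half, and sender 2 leads. The depths on each side are $0,\dots,\nu-1$. By Theorem 3, the exact equilibrium loss has order $R^{-2^{1-\nu}}$ for every division.

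At least half of the states have depth at least $\lfloor\nu/2\rfloor$. By Theorem 2, at any budget, an exact equilibrium that improves on the default has
$$\operatorname{Age}\ge\tfrac14(1+R/2)^{-2^{-\lfloor\nu/2\rfloor}}.$$
An age of $1/8$ therefore requires $R\ge2^{2^{\lfloor\nu/2\rfloor}}$, whereas uniform reporting attains it with $R=8n$. For $40$ levels, competition needs $R\ge2^{1024}$ and uniform reporting needs $R=320$.

For $n=4$ and equal budgets, the saddle point has a closed form. Let $y$ be the rate at each end state. By (4) and (6), $g_4=(y+1)g_3$. Then (1) gives $g_3=1/(y^2+2y)$ and an inner rate of $y^2+3y$. The budget yields $y=\sqrt{R/2+4}-2$ and $\operatorname{Age}=1/(2y)$, which displays the square root explicitly.

**An irregular division.** Take states $-1,0,1$, with $u_j=j$, $i_0=0$, and $R_1=R_2$. Then $F_0=0$. By (1) and (3),
$$J=\frac{1+g_0}3\Big(\frac1{1+r_{-1}}-\frac1{1+r_1}\Big).$$
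Let each sender spend its whole budget on its preferred end, so that $J=0$. A deviation by sender 1 leaves $r_1\le r_{-1}$ and hence $J\le0$, and the default also pays zero. The same reasoning applies to sender 2. The profile is therefore an exact equilibrium of all three games. State $0$ is never reported, so the loss is at least $1/3$ at every budget. Regularity cannot be dropped from Theorem 3.

**The effect of sequential commitment.** Take states $-2,\dots,2$, with $u_j=5j$, $i_0=-2$, and $0.94\le\gamma_1/\gamma_2<1$. Then $J=g_{-2}-g_2$, $D=2$, and $F_0=\gamma_1^{-3/2}-\gamma_2^{-3/2}>0$, so $S_2=\{-2,-1\}$. By Theorem 3, all simultaneous $O(R^{-2})$-equilibria have loss of order $R^{-1/4}$. We show that, for every large $R$, the game led by sender 2 has an exact equilibrium with $\min r<K$, and hence with loss bounded away from zero.

By (13), the leader can restrict attention to a compact set $\{N_2(b)\le B\}$, with $B$ independent of $R$. On this set, $b_{-1},b_{-2}\to\infty$, so (2) gives $L\le3/5+o(1)<L_0=4/5$ for every $a$. Thus $U=J$ is smooth there, and an optimal $b$ and best responses to it exist. Suppose that, along some sequence $R\to\infty$, all these best responses have $\min r\ge K$.

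By Theorem 3, the resulting rates satisfy (12). The second line of (9) is a linear system in $\hat v$ whose limit is triangular and nonsingular. Hence $\hat v_0\to h(F_0)>0$, and $\theta_0>0$ at every best response. By Danskin's theorem [14], the directional derivative of $\max_aJ(a+b)$ is the largest directional derivative over the maximizers. If $b_0$ were positive, lowering it slightly would therefore benefit the leader. So $b_0=0$.

Whenever $r_1$ has order $\sqrt R$ and $r_2=R_1-r_1+o(\sqrt R)$, equation (1) gives
$$g_2=\frac1{R_1}+\frac{r_1}{R_1^2}+\frac{1+g_0}{R_1r_1}+o(R^{-3/2}),$$
and the mirror formula holds for $g_{-2}$. At $r^*$, we have $r^*_1\sim\sqrt{R_1}$, $r^*_{-1}\sim\sqrt{R_2}$, and $g_0\to0$.

Let the follower instead put $\sqrt{3R_1/2}$ on state $1$ and the rest on state $2$. Then $r_0=0$ and $g_0\to1/2$. Since $N_2(b)\le B$, both expansions apply, with $r_{-1}\sim\sqrt{R_2}$. The follower's payoff is
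$$J^*+\tfrac12R_2^{-3/2}-(\sqrt6-2)R_1^{-3/2}+o(R^{-3/2}).$$
Because $0.94^{3/2}>2\sqrt6-4$, this exceeds $J^*$ by order $R^{-3/2}$. But by (13), an optimal leader concedes at most $J^*+O(R^{-2})$. This contradiction proves the claim. The second alternative in Part 3 of Theorem 3 thus occurs on an interval of divisions.

## VI. Conclusion

We determined how much competition between senders helps a ZOH receiver track a finite Markov source under Poisson reporting. For opposing senders and all but finitely many budget divisions, simultaneous play gives a loss of $(\Gamma+o(1))R^{-2^{-D}}$, and neither commitment order does asymptotically better. The exact Stackelberg equilibrium led by the default-favored sender attains this loss when the stakes are two-valued or $D=0$. Competition then removes the persistent error of a single sender, but each additional layer of states that are good news for no one halves the exponent. The receiver-optimal performance seen for binary sources extends only when news and losses are proportional on each side. It remains open to classify the equilibria at irregular divisions, and to find the exact rate for three or more senders when $D\ge1$.
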